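# Hartigan's K-Means with Bregman Divergences – Which Landscapes Can It Face?

Claude

*Autonomous unpublished manuscript*

## Abstract

The behavior of Hartigan's method for $K$-means is determined by the costs of the possible clusters. We ask which systems of cluster costs can arise from data, and answer this for every separable Bregman divergence. Up to a shift that the algorithm cannot see, the answer depends only on the degree of the generator. A polynomial of degree $r$ yields exactly the normalized costs of hypergraphs with edges of at most $r$ items. Every other generator yields *all* cost functions. In particular, mutual information can rank the bipartitions of a finite set in any order. For the sequential Information Bottleneck, asymptotically a $2^{1-K}$ fraction of all partitions can therefore be local minima, and we lower the known upper bound from $1/K$ to $O(\sqrt K\,2^{-K})$. Finally, for every smooth non-polynomial generator, suitable i.i.d. noise features stop Hartigan's algorithm within $K(K+1)/2$ moves from almost every initial partition.

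## 1 Introduction

$K$-means clustering looks for a partition of the data in which items lie close to the centroids of their clusters. Closeness can be measured by any Bregman divergence [Banerjee *et al.*, 2005], and the resulting cost is usually reduced by local search. Lloyd's algorithm sends every item to its nearest centroid [Lloyd, 1982]. Hartigan's algorithm moves a single item whenever this lowers the cost [Hartigan, 1975], and each of its local minima is also one of Lloyd's [Telgarsky and Vattani, 2010].

Slonim, Aharoni and Crammer [Slonim *et al.*, 2013] developed Hartigan's method for all Bregman divergences. With the KL divergence it is the sequential Information Bottleneck (sIB) algorithm [Slonim *et al.*, 2002]. Turning to the Euclidean case, they showed that noise features can make almost every partition a Lloyd's minimum, whereas in the absence of ties at most a $1/K$ fraction are Hartigan's minima. This contrast has since been sharpened for Gaussian mixtures [Lederman *et al.*, 2026], and Euclidean instances with exponentially long runs are known [Manthey and van Rhijn, 2023]. For other divergences, algorithms that guarantee local optimality have been studied [Li *et al.*, 2025], but a more basic question appears not to have been raised. Which optimization problems can a given divergence present to the algorithm?

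For the Euclidean norm the answer is the *constant shift embedding* theorem [Roth *et al.*, 2003]: up to a shift, $K$-means costs are exactly the normalized pairwise clustering costs. Only pairs of items interact, so $\binom n2$ numbers describe the whole landscape. We know of no counterpart for a non-quadratic divergence. The difficulty is that features can be added to a data set but never subtracted. The attainable costs obey convexity inequalities, and these might well restrict the landscape.

Here, we determine the attainable landscapes for every separable Bregman divergence, and find that no such restriction survives the shift. For the KL divergence, the Itakura–Saito divergence, and every other non-polynomial case, any objective that is a sum over clusters occurs. We use this to show that the $1/K$ bound is attained exactly for $K=2$ and an even number of items. For general $K$ we determine the largest fraction of Hartigan's minima within a factor of $O(\sqrt K)$. We then show that outside the Euclidean case, i.i.d. noise features can trap Hartigan's algorithm too.

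## 2 Hartigan's Method and Cost Profiles

Let $\mathcal X$ be a set of $n\ge2$ items. A *generator* is a differentiable, strictly convex function $\phi$ on an open interval $\Omega$. Its *degree* is its degree as a polynomial, or $\infty$ if it is not a polynomial. A data set assigns to each item a vector $v_x\in\Omega^m$, where the number of features $m$ is arbitrary. The divergence is

$$d(v,w)=\sum_{j=1}^m\big[\phi(v^j)-\phi(w^j)-\phi'(w^j)(v^j-w^j)\big].$$

The generators $t^2/2$, $t\log t$ and $-\log t$ give the Euclidean, unnormalized KL and Itakura–Saito divergences.

For a nonempty $c\subseteq\mathcal X$ with centroid $v_c$, and a partition $\mathcal C$, put

$$J(c)=\sum_{x\in c}d(v_x,v_c),\qquad D(\mathcal C)=\frac1n\sum_{c\in\mathcal C}J(c).$$

We call $J$ the *cost profile* of the data. It belongs to the space $E$ of real functions on nonempty subsets of $\mathcal X$ that vanish on singletons. We give $E$ the maximum norm. Since the centroid minimizes the total divergence from the members of its cluster [Banerjee *et al.*, 2005],

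$$0\le J(c\cup\{x\})-J(c)\le d(v_x,v_c)\qquad(x\notin c).\tag{1}$$

Unless stated otherwise, partitions have exactly $K\ge 2$ nonempty clusters. A *move* transfers one item to another cluster. Hartigan's algorithm repeatedly scans the items in random order, and makes the best move for each item if that move lowers $D$. By (1) it never empties a cluster. A partition is a *strict Hartigan's minimum* if every move raises $D$.

The *flat profile* $z(c)=|c|-1$ sums to $n-K$ on every partition, which gives the following.

**Observation 2.1** *If $J=\beta(\alpha z+f)$ with $\beta>0$, then $D$ orders the partitions exactly as $\sum_{c\in\mathcal C}f(c)$ does. In particular, the runs of Hartigan's algorithm do not depend on $\alpha$ or $\beta$.*

Our question is thus which $f$ can occur. The answer involves the following spaces.

**Definition 2.2** For $s\ge2$, let $V_s\subseteq E$ consist of the functions

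$$f(c)=\frac1{|c|^{s-1}}\sum_{T\subseteq c,\ 2\le|T|\le s}w_T$$

with arbitrary real weights $w_T$.

Note that $z\in V_2$. For comparison, we state the Euclidean result in this notation.

**Theorem 2.3 (Roth–Laub–Kawanabe–Buhmann)** *For $\phi(t)=t^2/2$, every cost profile lies in $V_2$. For every $f\in V_2$ and all sufficiently large $\alpha$, the function $\alpha z+f$ is a cost profile.*

## 3 The Landscapes of a Bregman Divergence

Fix a generator $\phi$ of degree $r$, and let $q=\min(r,n)$. A single feature is a vector $a\in\Omega^n$ indexed by the items. Writing $\bar a_c$ for its mean over $c$, its cost profile is

$$G_\phi(a)(c)=\sum_{x\in c}\phi(a_x)-|c|\,\phi(\bar a_c).$$

The cost profiles are exactly the finite sums of such functions. For $u\in\mathbb R^n$ define similarly

$$Q_s(u)(c)=\sum_{x\in c}u_x^s-|c|\,\bar u_c^{\,s}.$$

Note that $Q_0=Q_1=0$.

**Lemma 3.1** *For $s\ge2$ the functions $Q_s(u)$ span $V_s$. Moreover, $V_s\subseteq V_{s+1}$ and $\dim V_s=\sum_{t=2}^s\binom nt$. In particular, $V_s=E$ if and only if $s\ge n$.*

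**Proof:** Let $b_c$ be the indicator vector of $c$ divided by $|c|$. For $s\ge1$, let $W_s$ be the space of functions $c\mapsto|c|H(b_c)$, where $H$ is a homogeneous polynomial of degree $s$. A monomial whose set of variables is $T$ gives the function $\mathbf 1[T\subseteq c]/|c|^{s-1}$. These functions, for $1\le|T|\le s$, are linearly independent: evaluate a supposed relation at a minimal $T$ with nonzero coefficient. Hence $V_s=W_s\cap E$, and its dimension is as stated. The coordinates of $b_c$ sum to one, so multiplying $H$ by the sum of its variables shows that $W_s\subseteq W_{s+1}$.

The map $\pi f(c)=f(c)-\sum_{x\in c}f(\{x\})$ is a projection onto $E$ that changes $f$ by an element of $W_1$. It therefore maps $W_s$ onto $V_s$. The $s$-th powers of linear forms span the homogeneous polynomials of degree $s$, and $\pi$ maps $c\mapsto|c|\langle u,b_c\rangle^s$ to $-Q_s(u)$. ■

It follows that $G_\phi(a)\in V_q$ for every $a$. Let $\Gamma\subseteq V_q$ be the cone of nonnegative combinations of the $G_\phi(a)$.

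We will expand $G_\phi$ around a constant feature. Smoothing a non-polynomial function and differentiating it to obtain all monomials is a device from neural network approximation [Leshno *et al.*, 1993]. There, unwanted terms are removed by subtraction, which is not available here. The next lemma replaces it: under Gaussian averaging, each term beyond the quadratic one falls into the space of the preceding term.

**Lemma 3.2** *Let $Z$ be a standard Gaussian vector in $\mathbb R^n$, and let $g_s=\mathbb E\,Q_s(Z)$. Then $g_2=z$, and $g_s\in V_{s-1}$ for every $s\ge3$.*

**Proof:** For odd $s$ we have $g_s=0$. For $s=2k$, since $\bar Z_c$ has variance $1/|c|$,

$$g_{2k}(c)=(2k-1)!!\;\frac{|c|^{k+1}-|c|}{|c|^k}.$$

For $k=1$ this is $z(c)$. In general the numerator is a polynomial of degree at most $k+1$ in the indicators $\mathbf 1[x\in c]$, and it vanishes on the empty set and on singletons. Thus $g_{2k}\in V_{k+1}$, and $k+1\le2k-1$ for $k\ge2$. ■

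We also need a standard fact about moments.

**Lemma 3.3** *For all $k$ and $s$ there is a finite set $S\subset\mathbb R^k$ with the following property. Every assignment of moments of degrees $1,\dots,s$ that is sufficiently close to that of the standard Gaussian is realized by a distribution on at most $\binom{k+s}s$ points of $S$.*

**Proof:** Let $M(u)$ be the vector of monomials of these degrees. If the Gaussian mean of $M$ were not interior to the convex hull of $M(\mathbb R^k)$, separation would give a nonconstant polynomial $p\ge0$ with Gaussian mean at most zero. This is impossible. The mean is therefore interior to the convex hull of $M(S)$ for some finite $S$. Carathéodory's theorem bounds the number of points needed. ■

**Lemma 3.4** *Let $2\le s\le q$, $f\in V_s$ and $\eta>0$. For some $\alpha>0$, the cone $\Gamma$ contains a point within $\eta$ of $\alpha z+f$. If $\phi$ is $C^\infty$, this point can be taken to be a nonnegative combination of at most $\binom{n+s}s$ functions $G_\phi(a)$.*

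**Proof:** If $\phi$ is $C^\infty$, let $\psi=\phi$. Otherwise let $\psi$ be the convolution of $\phi$ with a smooth probability density of small support, defined on a slightly smaller interval. As the support shrinks to zero, $\psi\to\phi$ pointwise. Since $\phi$ is not a polynomial of degree below $s$, we may choose $\psi$ with $\psi^{(s)}\not\equiv0$. The function $\psi$ is convex. Also $G_\psi(a)\in\Gamma$, because it is an average of $G_\phi$ over a compact set of translates of $a$.

On an interval where $\psi^{(s)}$ has no zero, each lower derivative has finitely many zeros, by Rolle's theorem. Choose $\theta$ such that $\gamma_j=\psi^{(j)}(\theta)/j!$ is nonzero for $2\le j\le s$. By convexity, $\gamma_2>0$. For small $\delta>0$ put

$$h_j=-\delta\,\frac{\gamma_{j+1}}{\gamma_j}\,g_{j+1}\quad(2\le j<s),\qquad h_s=\frac{\sqrt\delta}{\gamma_s}\,f.$$

By Lemma 3.2, $h_j\in V_j$ for every $j$. All the $h_j$ tend to zero with $\delta$.

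For a random vector $U$, the mean $\mathbb E\,Q_j(U)$ is a linear function of the moments of degree exactly $j$. By Lemma 3.1 this linear map has range $V_j$. Hence, for small $\delta$, Lemma 3.3 supplies $U$ with

$$\mathbb E\,Q_j(U)=g_j+h_j\qquad(2\le j\le s).$$

It takes at most $\binom{n+s}s$ values, all in a finite set independent of $\delta$. Taylor's theorem now gives a telescoping sum:

$$\begin{aligned}\mathbb E\,G_\psi(\theta\mathbf 1+\delta U)&=\sum_{j=2}^s\gamma_j\delta^j(g_j+h_j)+O(\delta^{s+1})\\&=\gamma_2\delta^2z+\delta^{s+1/2}f+O(\delta^{s+1}).\end{aligned}$$

The left side lies in $\Gamma$. Divide by $\delta^{s+1/2}$ and take $\delta$ small. ■

**Lemma 3.5** *The flat profile $z$ is an interior point of $\Gamma$ in $V_q$.*

**Proof:** By Lemma 3.4, the convex set $\{g-\alpha z:g\in\Gamma,\ \alpha\ge0\}$ is dense in the finite-dimensional space $V_q$, so it equals $V_q$. In particular it contains $z$, which gives $z\in\Gamma$. For a basis $(e_i)$ of $V_q$ there is then a common $\alpha>0$ with $\alpha z\pm e_i\in\Gamma$ for all $i$. The claim follows by convexity. ■

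It remains to replace real coefficients by whole numbers of features.

**Theorem 3.6** *Let $\phi$ have degree $r$, and let $q=\min(r,n)$. Every cost profile lies in $V_q$. Conversely, for every $f\in V_q$ and all sufficiently large $\alpha$, the function $\alpha z+f$ is exactly the cost profile of some data set. In particular, if $\phi$ is not a polynomial, this holds for every $f\in E$.*

**Proof:** The first claim was noted after Lemma 3.1. Let $\mathcal P\subseteq V_q$ be the set of cost profiles. It is closed under addition, by concatenating features.

A differentiable convex function is $C^1$, so $G_\phi$ is $C^1$. It vanishes on constant features, and by Lemma 3.5 its values span $V_q$. Hence its partial derivatives, taken over all points, span $V_q$. For some $\ell$, the map $(a^1,\dots,a^\ell)\mapsto\sum_iG_\phi(a^i)$ therefore has a surjective differential at some point, and its image contains a ball of $V_q$. Adding this ball to itself shows that $\mathcal P$ contains balls of arbitrarily large radius.

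By Lemma 3.5 there are single-feature profiles $G_1,\dots,G_N$ whose cone has $z$ in its interior. Choose a ball in $\mathcal P$ with center $b$ and radius greater than $\sum_i\|G_i\|$. For all large $\alpha$ we can write $\alpha z+f-b=\sum_i\lambda_iG_i$ with $\lambda_i\ge0$. Then

$$\alpha z+f=\sum_i\lfloor\lambda_i\rfloor G_i+\Big(b+\sum_i(\lambda_i-\lfloor\lambda_i\rfloor)G_i\Big).$$

The term in parentheses lies in the ball, so $\alpha z+f\in\mathcal P$. ■

Thus, two generators of the same degree present exactly the same problems to Hartigan's algorithm. Lloyd's algorithm, which is not determined by the cost profile, can be frozen on any of these problems.

**Proposition 3.7** *For every $f\in V_q$ there is a data set with profile $\alpha z+f$, for some $\alpha$, on which every partition is a fixed point of Lloyd's algorithm.*

**Proof:** Take a data set whose profile is a positive multiple of $z$, and concatenate its $n!$ copies with the items permuted. The result has profile $\alpha_1z$ with $\alpha_1>0$. By symmetry, $d(v_x,v_c)=\alpha_1(1-1/|c|)$ for $x\in c$. By (1), $d(v_x,v_c)\ge\alpha_1$ for $x\notin c$. Append enough copies of these features to a data set given by Theorem 3.6. In every partition, each item is then strictly closest to its own centroid. ■

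## 4 The Sequential Information Bottleneck

In sIB the items are probability distributions $p_x$ on a finite alphabet, and $d$ is the KL divergence. Let $X$ be a uniformly random item, and let $Y$ have law $p_X$ given $X$. Then $D(\mathcal C)=I(X;Y)-I(\mathcal C;Y)$, where $I(\mathcal C;Y)$ is the mutual information between $Y$ and the cluster of $X$. The requirement that each $p_x$ sum to one costs us only a scale factor.

**Theorem 4.1** *For every $f\in E$ and all sufficiently large $\alpha$, there are distributions on fewer than $2^{n+1}$ symbols whose KL cost profile is $\beta(\alpha z+f)$ for some $\beta>0$.*

*If $f\in V_s$ with $s\le n$, then for every $\eta>0$, an alphabet of at most $2\binom{n+s}s$ symbols suffices to obtain a profile $\beta(\alpha z+f+e)$ with $\alpha,\beta>0$ and $\|e\|\le\eta$.*

**Proof:** Use the non-polynomial generator $\phi(t)=t\log t+(1-t)\log(1-t)$ on $(0,1)$. Given $g=\sum_{i=1}^N\lambda_iG_\phi(a^i)$ with $\lambda_i>0$, let $\beta=1/\sum_i\lambda_i$ and define

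$$p_x(i,1)=\beta\lambda_ia^i_x,\qquad p_x(i,0)=\beta\lambda_i(1-a^i_x).\tag{2}$$

These are distributions on $2N$ symbols, and their KL cost profile is $\beta g$. By Lemma 3.5, $\alpha z+f\in\Gamma$ for large $\alpha$. Carathéodory's theorem for cones allows $N\le\dim E=2^n-n-1$. The second claim follows in the same way from Lemma 3.4. ■

The first alphabet bound is optimal up to a factor of $O(n)$. With $m$ symbols, $J/\beta-\alpha z$ depends on $n(m-1)+2$ parameters, and it is smooth in them for each pattern of zero entries. By Sard's theorem, covering $E$ requires $m\ge(2^n-3)/n$.

For two clusters, being a sum over clusters is no restriction at all.

**Corollary 4.2** *Let $n\ge3$, and let $h$ be any real function on the bipartitions of $\mathcal X$. For the KL divergence, and for every non-polynomial generator, some data set has $D=A+\beta h$ with constants $A$ and $\beta>0$. In particular, $I(\mathcal C;Y)$ can rank the bipartitions in any order. For a polynomial generator and large $n$, some orders are unattainable.*

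**Proof:** In each bipartition $\mathcal C$ choose one cluster with at least two items, and let $f$ equal $h(\mathcal C)$ on it. Let $f$ vanish elsewhere. A cluster determines its bipartition, so $\sum_{c\in\mathcal C}f(c)=h(\mathcal C)$. Apply Theorem 3.6 or 4.1.

For finite degree $r$, the attainable strict orders correspond to cells cut out by fewer than $4^n$ hyperplanes in a space of dimension at most $n^r$. There are at most $4^{n^{r+1}}$ such cells, which is eventually less than $(2^{n-1}-1)!$. ■

For any $K$, no way of randomly choosing a partition is more informative than another for all data, except trivially.

**Corollary 4.3** *Let $\mu$ and $\nu$ be distributions on partitions into $K$ clusters. Suppose that $\mathbb E_\mu I(\mathcal C;Y)\ge\mathbb E_\nu I(\mathcal C;Y)$ for every choice of the $p_x$. Then equality holds for every choice.*

**Proof:** Apply Theorem 4.1 with $f$ equal to plus or minus the indicator of one set $c$, where $|c|\ge2$. It follows that $c$ has the same probability of being a cluster under $\mu$ and under $\nu$. These probabilities determine the expectation of $D$. ■

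Corollary 4.2 also settles two extremal questions for $K=2$. Proposition 5.5 of [Slonim *et al.*, 2013] bounds the number of Hartigan's minima by $2^{n-2}$ when there are no ties, and a run trivially makes fewer than $2^{n-1}$ moves.

**Corollary 4.4** *Let $K=2$ and $n\ge4$. The following hold for sIB and for every non-polynomial generator.*

*(a) For even $n$, some data set without ties has exactly $2^{n-2}$ Hartigan's minima.*

*(b) Some data set has a unique Hartigan's minimum, yet from a random initial partition the algorithm makes at least $\gamma2^n$ moves with probability at least $1/2$. Here $\gamma>0$ is an absolute constant.*

**Proof:** Take $\alpha$ large, so that the one-cluster partition costs more than any bipartition. For (a), choose a strict order that ranks lowest the $2^{n-2}$ bipartitions with two odd clusters. No move connects two of them, and every other bipartition has a move to one of them.

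For (b), consider the connected graph of bipartitions and moves. The bipartitions that separate two fixed items induce an $(n-2)$-dimensional cube. A cube has an induced path $P$ through at least a fixed positive fraction of its vertices [Evdokimov, 1969]. Rank the vertices of $P$ lowest, in their order along $P$, and rank the others by increasing distance from $P$. Only the lowest vertex has no improving move, and once the algorithm reaches $P$ it must follow $P$ to its end. The distribution of the entry point does not depend on the orientation of $P$. For one of the two orientations, at least half of $P$ thus remains with probability at least $1/2$. ■

## 5 Counting Hartigan's Local Minima

In this section $K$ is fixed and $n\to\infty$. We may sample a partition by giving the items independent uniform labels from $\{1,\dots,K\}$, since each partition has $K!$ labelings and all labels are used with probability $1-o(1)$.

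Let $\Psi(\mathcal C)$ be the number of items that lie in clusters of odd size. We call a data set *parity-dominated* if $\Psi(\mathcal C)<\Psi(\mathcal C')$ implies $D(\mathcal C)<D(\mathcal C')$.

**Lemma 5.1** *On a parity-dominated data set, a $2^{1-K}+o(1)$ fraction of the partitions are strict Hartigan's minima. From all but an $o(1)$ fraction of initial partitions, every sequence of improving moves has length at most $L=K(K+1)/2$.*

**Proof:** Call a partition *$t$-spread* if all its cluster sizes, and all gaps between them, are at least $t$. For fixed $t$, all but an $o(1)$ fraction of partitions are $t$-spread.

A move from a $2$-spread partition empties no cluster, and it flips the parities of the two clusters involved. If both were even, $\Psi$ rises. If both were odd, it falls. If one had odd size $k$ and the other even size $l$, then $\Psi$ changes by $l\pm1-k$, which has the sign of $l-k$. Hence such a partition is a strict minimum exactly when all clusters other than the smallest are even.

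Number the clusters $1,\dots,K$ by increasing size. By the above, an improving move from a $2$-spread partition lowers the sum of the numbers of the odd clusters, and this sum is at most $L$. A $(2L+2)$-spread partition remains $2$-spread, with the same numbering, for $L$ moves. This proves the second claim.

For the first claim, fix $t$. With probability $1-o(1)$ the first $n-t$ labels form a $(t+2)$-spread partition, and so determine the smallest cluster. Consider the parities of the other $K-1$ clusters. Averaged over the last $t$ labels, each nontrivial character of this parity vector has modulus at most $(1-2/K)^t$. All these clusters are therefore even with probability within $(1-2/K)^t$ of $2^{1-K}$. Let $t\to\infty$. ■

The $1/K$ bound of [Slonim *et al.*, 2013] is proved by removing one item and counting the ways to put it back. We remove several items at once.

**Lemma 5.2** *Let $R$ be a set of $t$ items, $B$ a finite set of labels, and $\Delta:R\times B\to\mathbb R$. At most $t!$ injections $\sigma:R\to B$ satisfy $\Delta(x,\sigma(x))<\Delta(x,b)$ for all $x\in R$ and all $b\notin\sigma(R)$.*

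**Proof:** The case $t=0$ is trivial. Otherwise fix $x\in R$ and a label $b^*$ minimizing $\Delta(x,\cdot)$. Every such injection must use $b^*$. There are $t$ choices for the item that receives it. Deleting that item and $b^*$ leaves an injection of the same kind on $t-1$ items, and induction applies. ■

**Theorem 5.3** *For sIB, and for every non-polynomial generator, the largest fraction $\rho_K(n)$ of partitions that can be strict Hartigan's minima satisfies*

$$2^{1-K}-o(1)\;\le\;\rho_K(n)\;\le\;\binom K{\lfloor K/2\rfloor}^{-1}+o(1).$$

*The upper bound holds for every cost that is a sum over clusters.*

**Proof:** Let $f(c)=-|c|$ for even $|c|$, and $f(c)=0$ for odd $|c|$. Then $f\in E$ and $\sum_{c\in\mathcal C}f(c)=\Psi(\mathcal C)-n$. Theorems 3.6 and 4.1 give parity-dominated data sets, and Lemma 5.1 gives the lower bound.

For the upper bound, let $t=\lfloor K/2\rfloor$. We count pairs $(\sigma,R)$ in which $\sigma$ is a labeling of a strict minimum and $R$ is a set of $t$ items with distinct labels. Fix $R$ and the labels outside $R$, and let $A_1,\dots,A_K$ be the resulting classes. With $J(\emptyset)=0$, put

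$$\Delta(x,b)=J(A_b\cup\{x\})-J(A_b).$$

Moving $x\in R$ to a label $b\notin\sigma(R)$ changes $nD$ by $\Delta(x,b)-\Delta(x,\sigma(x))$, which must be positive. By Lemma 5.2, the total number of pairs is at most

$$\binom ntK^{n-t}\,t!\le K^n(n/K)^t.$$

All but $o(K^n)$ labelings have every class size within $n^{2/3}$ of $n/K$. Each of these has $(1+o(1))\binom Kt(n/K)^t$ sets of $t$ items with distinct labels. Dividing gives the bound. ■

The two limiting bounds agree for $K=2$, and in general their ratio is at most $\sqrt{(K+1)/2}$. For $K=10$ they are $1/512$ and $1/252$, against the earlier bound of $1/10$.

## 6 Noise Features

The data sets above use carefully correlated features. We now return to the model in Theorem 5.4 of [Slonim *et al.*, 2013], where $m_1$ informative features are followed by $m_2$ features with i.i.d. entries. For the Euclidean norm, a noise feature of variance $\sigma^2$ has expected profile $\sigma^2z/2$, whatever its law, so on average Hartigan's algorithm does not see it. This protection fails for non-polynomial generators.

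**Theorem 6.1** *Let $\phi$ be $C^\infty$ and not a polynomial, and let $n\ge K$. There is a finitely supported distribution $F$ on $\Omega$ with the following property. If $m_2$ features with entries i.i.d. from $F$ are appended to any data set on $n$ items, then almost surely the result is parity-dominated for all sufficiently large $m_2$.*

**Proof:** As in Lemma 3.4, choose $\theta$ with $\phi^{(j)}(\theta)\ne0$ for $2\le j\le n+1$. Let $y_3,\dots,y_{n+1}$ be parameters in a bounded set. Put $y_2=1$, and $y_j=0$ for $j>n+1$. For small $\delta$, the cumulants

$$\kappa_1=0,\qquad\kappa_j=\delta^{j-2}y_j\quad(2\le j\le2n+1)$$

are close to those of a standard Gaussian. By Lemma 3.3 they belong to a random variable $U$ with values in a fixed finite set. Let $F$ be the law of $\theta+\delta U$, and let $\bar\xi_k$ be the mean of $k\le n$ independent samples from $F$.

With $\tau=\delta^2/k$, the variable $\bar\xi_k-\theta$ has mean zero and $j$-th cumulant $\tau^{j-1}y_j$ for $2\le j\le 2n+1$. For $i\le2n+1$, its $i$-th moment is thus the sum of $\prod_B\tau^{|B|-1}y_{|B|}$ over all partitions of $\{1,\dots,i\}$ into blocks $B$ of size at least two. Expanding $\phi$ to order $2n+1$ and collecting powers of $\tau$ gives

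$$\mathbb E\,\phi(\bar\xi_k)=\phi(\theta)+\sum_{\ell=1}^nP_\ell(y)\,\tau^\ell+O(\delta^{2n+2}).\tag{3}$$

The polynomials $P_\ell$ depend on neither $k$ nor $\delta$, and the error is uniform for bounded $y$.

A term contributing to $P_\ell$ has $\sum_B(|B|-1)=\ell$. Its blocks have size at most $\ell+1$, with equality only when there is a single block. For $2\le\ell\le n$ we therefore have

$$P_\ell(y)=\frac{\phi^{(\ell+1)}(\theta)}{(\ell+1)!}\,y_{\ell+1}+\big(\text{a polynomial in }y_3,\dots,y_\ell\big).$$

This system is triangular. We can prescribe $P_2,\dots,P_n$ freely, and bounded values give bounded $y$.

Let $g(k)=k$ for odd $k$, and $g(k)=0$ for even $k$. By polynomial interpolation in $1/k$, write

$$g(k)=-\sum_{\ell=1}^nb_\ell\,k^{1-\ell}\qquad(1\le k\le n).$$

Choose $y$ so that $P_\ell(y)=\delta^{2(n-\ell)}b_\ell$ for $2\le\ell\le n$. This $y$ stays bounded as $\delta\to0$. By (3), the expected cost of one noise feature on a cluster of size $k$ is

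$$k\,\mathbb E\,\phi(\bar\xi_1)-k\,\mathbb E\,\phi(\bar\xi_k)=Ak-A'+\delta^{2n}g(k)+O(\delta^{2n+2}),$$

where $A$ and $A'$ do not depend on $k$. Summed over the clusters of $\mathcal C$, this is

$$An-A'K+\delta^{2n}\big(\Psi(\mathcal C)+O(\delta^2)\big).\tag{4}$$

Fix $\delta$ so small that the $O(\delta^2)$ term has modulus below $1/3$ for every $\mathcal C$. By the strong law of large numbers, $nD(\mathcal C)/m_2$ converges almost surely to (4). There are finitely many partitions and $\Psi$ takes integer values, so the claim follows. ■

By Lemma 5.1, on such data Hartigan's algorithm returns almost every initial partition with at most $K(K+1)/2$ items changed, regardless of the informative features. The conclusion carries over to sIB through (2), with all $\lambda_i=1$.

## 7 Discussion

In [Roth *et al.*, 2003], Euclidean $K$-means was identified with pairwise clustering. Theorem 3.6 places that result at the bottom of a hierarchy indexed by the degree of the generator, with all non-polynomial divergences together at the top. The two special cases highlighted in [Slonim *et al.*, 2013] thus lie at opposite ends. Any statement about the runs or local minima of sIB that depends only on the order of the partitions, and holds for all data, must hold for every objective that is a sum over clusters.

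These are worst-case results. The general construction uses exponentially many features, and the resulting cost differences can be very small compared with the total cost. In Theorem 6.1 the noise law depends on $n$, and we give no bound on $m_2$. Our results therefore leave intact the evidence for preferring Hartigan's algorithm in practice. They do show that a guarantee of robustness to noise for sIB needs assumptions beyond independence.

For $K\ge3$ we have not closed the gap in Theorem 5.3, and we conjecture that $2^{1-K}$ is the true limit. It also remains open whether sIB can have a constant fraction of local minima on an alphabet of polynomial size.
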